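# Without an Anchor, the Subgradient Extragradient Method Can Fail to Converge Strongly for Almost Every Constant Operator

Claude

*Autonomous unpublished manuscript*

**Abstract** Halpern's anchor is added to extragradient methods to turn weak convergence into strong convergence. We show that random data cannot replace it. In a separable infinite-dimensional Hilbert space we construct a symmetric convex body $C$, arbitrarily close to the unit ball, and consider variational inequalities on $C$ with a constant operator $q$. For every starting point there is a Gaussian null set of $q$ outside which the subgradient extragradient method, with stepsizes in any compact subinterval of $(0,\infty)$, converges weakly but has no strongly convergent subsequence. Cesàro averaging, under-relaxation and constant momentum do not repair this. For the same $q$, the anchored method converges strongly, but no faster than an arbitrary rate prescribed before the construction.

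**Keywords** Variational inequalities · Subgradient extragradient-Halpern method · Strong convergence · Gaussian null sets

**Mathematics Subject Classification** 47J25 · 65K15 · 46G05 · 90C25

## 1 Introduction

Throughout, $H$ is a separable infinite-dimensional real Hilbert space with closed unit ball $B$. Given a nonempty closed convex set $C\subset H$ and a mapping $G:H\to H$, we write $\mathrm{Sol}(C,G)$ for the solution set of the problem

$$\text{Find } x^*\in C \text{ such that } \langle G(x^*),x-x^*\rangle\ge 0\quad\forall x\in C. \tag{1}$$

To select a solution by means of a strongly monotone Lipschitz mapping $F$, Anh [2] studied the scheme

$$\begin{cases}y^k=P_C(x^k-\lambda_kG(x^k)),\qquad z^k=P_{T_k}(x^k-\lambda_kG(y^k)),\\ x^{k+1}=\eta_kx^k+(1-\eta_k)z^k-\alpha_k\mu F(z^k),\end{cases} \tag{2}$$

where $T_k=\{w:\langle x^k-\lambda_kG(x^k)-y^k,w-y^k\rangle\le0\}$. For $\alpha_k=\eta_k=0$, this is the subgradient extragradient method of Censor, Gibali and Reich [5], which converges weakly for solvable monotone Lipschitz problems. The last term is an anchor in the sense of Halpern [9]. With it, Anh proved strong convergence for Lipschitz pseudomonotone $G$ satisfying a weak continuity condition, extending the monotone result of Kraikaew and Saejung [11].

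The usual justification for such a term is a list of counterexamples to strong convergence. They are due to Genel and Lindenstrauss [7] for averaged mappings, Baillon [3] for subgradient flows, Güler [8] for the proximal point method, and Hundal [10] for alternating projections; see also [4, 13]. Each concerns a carefully chosen problem and starting point. In contrast, the experiments in [2] use a randomly generated constant term $q$ in the operator. This raises a question: *once $q$ is random, is the anchor still needed for strong convergence?*

There are reasons to expect that it is not. Let $C$ be bounded and $G\equiv q$. For almost every $q$ the solution is unique [14], so nothing remains to be selected. For a dense $G_\delta$ set of $q$, the unanchored method does converge strongly (Remark 2). In finite dimensions, random data even give linear rates with polynomial constants for matrix games [1] and linear programs [17].

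We prove that the anchor can nevertheless be needed with probability one. We construct a single set $C$, with $B\subset C\subset(1+\varepsilon)B$, on which the unanchored method with stepsizes bounded away from $0$ and $\infty$ fails from each fixed starting point for almost every constant operator. Here "almost every" refers to all nondegenerate Gaussian measures simultaneously. Constant operators satisfy all the lower-level assumptions of [2]. For them, the subgradient extragradient, extragradient, forward-backward-forward, projected gradient and proximal point iterations coincide, so the conclusion applies to all five. To our knowledge, no almost sure failure of strong convergence was known for any of these methods.

The closest result is static. Matoušek and Matoušková [12], building on Preiss and Tišer [16], constructed an equivalent norm on $\ell_2$ that is Fréchet differentiable only on a null set. By duality, almost every linear functional then has *some* divergent minimizing sequence on a certain convex body. That does not show that an algorithm follows such a sequence, still less that it does so from a prescribed point. We borrow from [12, 16] the idea of attaching orthogonal directions to small regions and estimating the exceptional set in finite-dimensional sections. We borrow from [3, 7, 10, 13] the slowly turning spiral. The new ingredients are a family of spirals of which almost every $q$ selects one without disturbing it, and an argument that forces the iterates to enter the selected spiral and stay near it.

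Section 2 describes the methods considered and collects two lemmas. Section 3 contains the construction and the main theorem. Section 4 applies the theorem to (2) and to inertial methods. Section 5 treats gradient descent and alternating projections.

## 2 Preliminaries

The normal cone of $C$ at $y\in C$ is
$$N_C(y)=\{\nu:\langle \nu,x-y\rangle\le0\ \ \forall x\in C\},$$
and $y=P_C(w)$ exactly when $w-y\in N_C(y)$. For $G\equiv q$, the set $\mathrm{Sol}(C,q)$ consists of the minimizers of $\langle q,\cdot\rangle$ on $C$.

**Definition 1** ([14]) A Borel set $N\subset H$ is *Gaussian null* if it has measure zero for every Gaussian measure on $H$ with arbitrary mean and injective covariance.

These sets coincide with the Aronszajn null sets [6].

**Lemma 1** *Let $E\subset H$ be a finite-dimensional subspace and $N$ a Borel set. Suppose that $N\cap A$ is Lebesgue null in $A$ for every finite-dimensional affine subspace $A$ with $P_E(A)=E$. Then $N$ is Gaussian null.*

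*Proof* A nondegenerate Gaussian vector has the form $b+\sum_i\sigma_i\zeta_if_i$, where $\{f_i\}$ is an orthonormal basis, $\sigma_i>0$, and the $\zeta_i$ are independent standard normal variables. Choose $l$ such that $P_Ef_1,\dots,P_Ef_l$ span $E$. Conditionally on $(\zeta_i)_{i>l}$, the vector has a density on an affine subspace $A$ of the stated kind. Fubini's theorem completes the proof. □

The next definition describes methods that perform a bounded number of projections and bounded linear combinations per iteration. The coefficients may be chosen adaptively in any way.

**Definition 2** Given $u,q\in H$ and an integer $M\ge2$, put $V_0=\{u,q\}$ and
$$V_{l+1}=P_C(V_l)\cup\{sv+tw:\ v,w\in V_l,\ |s|+|t|\le M\}.$$
A sequence $\{x^k\}$ is *generated by* $(u,q)$ if, for some $M$, we have $x^k\in V_{M(k+1)}$ for all $k\ge0$.

The unanchored methods of Section 4 also satisfy the following two conditions.

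- (B₁) $x^{k+1}=x^k-\tau_kg^k$, where $g^k=q+\nu^k$, $\nu^k\in N_C(y^k)$, $y^k\in C$, and $0<\inf_k\tau_k\le\sup_k\tau_k<\infty$.
- (B₂) The numbers $h_k=(\|g^k\|^2+\|x^k-y^k\|^2)^{1/2}$ satisfy $\sum_{i\ge k}h_i^2=O(1/k)$.

**Lemma 2** *Let $C$ be bounded, let* (B₁) *hold, and suppose that $\sum_kh_k^2<\infty$.*

(i) *There is a constant $c$ such that, for every orthogonal projection $P$ and every $z\in H$,*
$$\|Px^{k+1}-z\|^2\le\|Px^k-z\|^2-2\tau_k\langle Pg^k,Py^k-z\rangle+ch_k^2 .$$

(ii) *For $x^*\in\mathrm{Sol}(C,q)$, the nonnegative numbers $\Gamma_k=\langle q,y^k-x^*\rangle$ are summable. Moreover, $\{x^k\}$ converges weakly to a point of $\mathrm{Sol}(C,q)$.*

*Proof* For (i), expand the square and use $2|\langle Pg^k,P(x^k-y^k)\rangle|\le h_k^2$.

For (ii), take $P=I$ and $z=x^*$. Since $\langle g^k,y^k-x^*\rangle\ge\Gamma_k$, we see that $\sum_k\Gamma_k<\infty$ and that $\|x^k-x^*\|$ converges. As $x^k-y^k\to0$ and $\Gamma_k\to0$, every weak cluster point of $\{x^k\}$ is a solution. Opial's lemma gives weak convergence. □

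## 3 The Feasible Set and the Failure of Strong Convergence

Fix $\varepsilon\in(0,1]$ and a positive sequence $\psi_k\to0$.

---

**Construction 1**

*Scales.* Put
$$a_j=2^{-j^2},\qquad \delta_n=a_{2^n}=2^{-4^n},\qquad r_m=\frac{\varepsilon}{3\cdot 2^m},$$
so that $\delta_{n+1}=\delta_n^4$. Choose integers $n_1<n_2<\cdots$ with $n_m\ge5m$ such that the numbers $j_m=2^{n_m}$ satisfy
$$\psi_k\le r_{m+1}/2\qquad\forall k\ge j_m. \tag{3}$$

*Cubes.* Let $E=\mathbb R^{513}$, and let $\Omega$ be the set of unit vectors in $E$ with no dyadic rational coordinate. A *cube of level* $n\ge3$ is an open cell of the grid $\delta_{n-3}\mathbb Z^{513}$ that meets the unit sphere. Each $\omega\in\Omega$ lies in exactly one cube $Q_n(\omega)$ of level $n$, and these cubes are nested.

*Spaces.* For $m\ge1$, let $H_m$ be the Hilbert space spanned by unit vectors $e^m_Q$, indexed by the cubes of level at least $n_m$. We require that $e^m_{-Q}=-e^m_Q$ and that $e^m_Q\perp e^m_{Q'}$ for $Q'\ne\pm Q$. Identify $H$ with $E\oplus H_1\oplus H_2\oplus\cdots$. Let $P_m$ be the projection onto $H_m$, and write $e^m_n(\omega)=e^m_{Q_n(\omega)}$.

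*Spirals.* For $n\ge n_m$ and $2^n\le j\le2^{n+1}$, put
$$s^m_j(\omega)=\cos\frac{\pi(j-2^n)}{2^{n+1}}\;e^m_n(\omega)+\sin\frac{\pi(j-2^n)}{2^{n+1}}\;e^m_{n+1}(\omega),$$
$$w^m_j(\omega)=(1-a_j)\,\omega+s^m_j(\omega)-e^m_{n_m}(\omega).$$

*The set.* Define
$$D_m=\overline{\operatorname{conv}}\{w^m_j(\omega):\ j\ge j_m,\ \omega\in\Omega\},\qquad C=B+\sum_{m\ge1}r_mD_m .$$

---

We call the points $w^m_j(\omega)$ the *generators* of $D_m$. Each $D_m$ is symmetric and lies in $3B$. Hence $C$ is convex and symmetric, and $B\subset C\subset(1+\varepsilon)B$. It is weakly compact, being a continuous image of a product of weakly compact sets.

If $y=b+\sum_m r_mv_m$ with $b\in B$, $v_m\in D_m$, and if $0\ne\nu\in N_C(y)$, then each summand maximizes $\langle\nu,\cdot\rangle$ on its own set. Thus
$$b=\nu/\|\nu\|,\qquad \nu\in N_{D_m}(v_m)\quad\forall m. \tag{4}$$

*Remark 1* The direction $\omega$ of $-P_Eq$ selects one spiral in each $D_m$. There are so many orthogonal candidates that $q$ and the starting point are almost always negligible on the selected one. The $H_m$-component of this spiral begins at $0$ and moves on the unit sphere centered at $-e^m_{n_m}(\omega)$, converging weakly to the center. We have not tried to minimize the dimension of $E$.

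**Theorem 1** *Let $C$ be given by Construction 1. For every $u\in H$ there is a Gaussian null set $N_u$ such that the following holds for every $q\notin N_u$ and every sequence $\{x^k\}$ generated by $(u,q)$.*

(a) *For all sufficiently large $k$, $\operatorname{dist}(x^k,\mathrm{Sol}(C,q))\ge\psi_k$.*

(b) *If $\{x^k\}$ satisfies* (B₁) *and* (B₂)*, then it converges weakly to a point of $\mathrm{Sol}(C,q)$, but neither $\{x^k\}$ nor the sequence of its Cesàro means has a strongly convergent subsequence.*

*Proof* We proceed in seven steps.

**Step 1** Definition of $N_u$.

For $\omega\in\Omega$, let $\Pi_m(\omega)$ be the orthogonal projection onto the closed span of $\{e^m_Q:Q\subset Q_{n_m}(\omega)\}$. Call $q$ *regular* if $P_Eq\ne0$, the vector $\omega=-P_Eq/\|P_Eq\|$ belongs to $\Omega$, and the following conditions hold.

- (R₁) For all large $n$, every $\omega'\in E$ with $\|\omega'-\omega\|^2<\delta_{n-2}$ lies in $Q_n(\omega)$.
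- (R₂) For every $\rho>0$ and all large $m$, every cube $Q$ of level $n\ge n_m$ satisfies
$$|\langle q,e^m_Q\rangle|\le\rho\,(\operatorname{dist}(\omega,Q)^2+\delta_{n+1}).$$
- (R₃) For all large $m$, $\|\Pi_m(\omega)u\|+\|\Pi_m(\omega)q\|\le\delta_{n_m}$.

The set $N_u$ of nonregular points is Borel. We check the hypothesis of Lemma 1. Let $A$ be a finite-dimensional affine subspace with $P_E(A)=E$, and let $f_1,\dots,f_l$ be an orthonormal basis of its linear span. The map $q\mapsto\omega$ pulls null subsets of the sphere back to null subsets of $A$. It therefore suffices to exclude a null set of directions $\omega$.

The points of the sphere within distance $\delta_{n-3}^2$ of a grid hyperplane of level $n$ have measure $O(\delta_{n-3})$. By the Borel–Cantelli lemma, almost every $\omega$ belongs to $\Omega$ and satisfies (R₁).

If $Q$ has level $n_m$, let $R^m_Q$ be the projection onto the closed span of $\{e^m_{Q'}:Q'\subset Q\}$. If $Q$ has a higher level, let $R^m_Q$ be the projection onto $\mathbb Re^m_Q$. By Bessel's inequality, the numbers
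$$\beta^m_Q=\|R^m_Qu\|+\sum_{i=1}^l\|R^m_Qf_i\|$$
are square summable over all pairs $(m,Q)$. Fix $\rho>0$ and, for $Q$ of level $n$, put
$$Z^m_Q=\{\omega\in\Omega:\ \beta^m_Q>\rho\,(\operatorname{dist}(\omega,Q)^2+\delta_{n+1})\},\qquad t=(\beta^m_Q/\rho)^{1/256}.$$
For all but finitely many pairs, $t\le1$. For such a pair, if $\omega\in Z^m_Q$, then $\operatorname{dist}(\omega,Q)<t$ and the side $\delta_{n-3}=\delta_{n+1}^{1/256}$ of $Q$ is less than $t$. So $Z^m_Q$ lies in a ball of radius $O(t)$, and its surface measure is
$$O(t^{512})=O\big((\beta^m_Q/\rho)^2\big).$$
By the Borel–Cantelli lemma, almost every $\omega$ lies in only finitely many $Z^m_Q$, simultaneously for all rational $\rho>0$. Since $\|R^m_Qq\|\le\|q\|\beta^m_Q$ for $q\in A$, conditions (R₂) and (R₃) follow. Hence $N_u$ is Gaussian null.

From now on, fix a regular $q$, its direction $\omega$, and a sequence generated by $(u,q)$. The letter $c$ denotes constants that may depend on these data but not on $m$, $j$ or $k$. We take $m$ sufficiently large and abbreviate
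$$r=r_m,\quad\delta=\delta_{n_m}=a_{j_m},\quad\Pi=\Pi_m(\omega),\quad s_j=s^m_j(\omega),\quad e=e^m_{n_m}(\omega)=s_{j_m}.$$

**Step 2** Put $\Delta(v)=\langle q,v-\omega+e\rangle$. For all $v\in D_m$ and $j\ge j_m$, we have

$$\Delta(w^m_j(\omega))\le ca_j,\qquad \|P_Ev-\omega\|^2\le c\Delta(v), \tag{5}$$

$$\|(P_m-\Pi)v\|\le\frac{c\Delta(v)}{a_{j_m-1}},\qquad |\langle v,e\rangle+1|\le\frac{c\Delta(v)}{a_{2j_m}}, \tag{6}$$

$$\langle P_mv+e,\ s_j-s_{j+1}\rangle\le\frac5{j^2}+\frac{c\Delta(v)}{a_{j-1}}. \tag{7}$$

Each inequality involving $v$ defines a closed convex set. So it is enough to consider a generator $v=w^m_i(\omega')$. Put $d=\|\omega-\omega'\|^2$ and $\sigma=\|P_Eq\|$. Then
$$\Delta(v)=\sigma\Big(a_i+\frac{(1-a_i)d}2\Big)+\langle q,s^m_i(\omega')\rangle+\langle q,e-e^m_{n_m}(\omega')\rangle .$$
Apply (R₂) with $\rho=\sigma/40$. Since $a_i\ge\delta_{n+1}$ when $i\le2^{n+1}$, the second term has absolute value at most $2\rho(d+a_i)$. The third term vanishes if $\omega'\in Q_{n_m}(\omega)$. Otherwise (R₁) gives $d\ge\delta_{n_m-2}\ge\delta_{n_m+1}$, and its absolute value is at most $3\rho d$. Consequently,
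$$\frac\sigma8(a_i+d)\le\Delta(v)\le2\sigma(a_i+d). \tag{8}$$
This proves (5), because $\|P_Ev-\omega\|^2\le2(a_i+d)$.

Let $2^n\le j<2^{n+1}$. Then $a_{j-1}\le\delta_{n-1}$, so (R₁) at level $n+1$ gives
$$d<a_{j-1}\quad\Longrightarrow\quad Q_l(\omega')=Q_l(\omega)\quad\text{for } n_m\le l\le n+1. \tag{9}$$
In particular, if $d<a_{j_m-1}$, then $(P_m-\Pi)v=0$. If also $i\ge2j_m$, then $\langle v,e\rangle=-1$. In the remaining cases, (6) follows from (8) and $\|v\|\le3$.

For (7), the left-hand side is at most $6$. Thus (8) settles the cases $i<j$ and $d\ge a_{j-1}$. Suppose that $i\ge j$ and $d<a_{j-1}$. By (9), $P_mv+e=s^m_i(\omega')$. Put $\theta=\pi/2^{n+1}<\pi/j$.

- If $i=j$, the left-hand side is $1-\cos\theta\le5/j^2$.
- If $j<i\le2^{n+1}$, it is $\cos((i-j)\theta)-\cos((i-j-1)\theta)\le0$.
- If $i>2^{n+1}$, then $s^m_i(\omega')$ is orthogonal to $e^m_n(\omega)$ and has a nonnegative coefficient on $e^m_{n+1}(\omega)$. The corresponding coefficient of $s_j-s_{j+1}$ is negative, so the left-hand side is nonpositive.

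This proves (7).

**Step 3** We have

$$\langle\nu,\Pi y\rangle\ge-\delta\|\nu\|\qquad\forall y\in C,\ \nu\in N_C(y), \tag{10}$$

$$\|\Pi x^k\|\le2^{-j_m}\qquad\forall k\le j_m. \tag{11}$$

The map $I-\Pi$ fixes a generator $w^m_i(\omega')$ unless $Q_{n_m}(\omega')=\pm Q_{n_m}(\omega)$. In that case, it sends the generator to $(1-a_i)\omega'$, which is within $\delta$ of $w^m_{j_m}(\omega')=(1-\delta)\omega'$. By convexity, $\operatorname{dist}(v-\Pi v,D_m)\le\delta$ for all $v\in D_m$. Also, $I-\Pi$ maps $B$ into itself and fixes $D_l$ for $l\ne m$. Hence $\operatorname{dist}(y-\Pi y,C)\le\delta$, which gives (10).

Apply (10) to $y=P_C(w)$ and $\nu=w-y$. Since $0\in C$, we have $\|\nu\|\le\|w\|$. Therefore $\|\Pi y\|^2\le\|\Pi w\|\|\Pi y\|+\delta\|w\|$, and so
$$\|\Pi P_C(w)\|\le\|\Pi w\|+\sqrt{\delta\|w\|}.$$
Let $R=1+\|u\|+\|q\|$. Starting from (R₃), induction on $l$ shows that every $v\in V_l$ satisfies
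$$\|v\|\le RM^l,\qquad\|\Pi v\|\le RM^l\sqrt\delta.$$
Since $\sqrt\delta=2^{-j_m^2/2}$, this gives (11) for large $m$.

**Step 4** Assertion (a) holds.

Let $x^*\in\mathrm{Sol}(C,q)$. By (4), $x^*=-q/\|q\|+\sum_lr_lv_l$, where $v_m$ minimizes $\Delta$ on $D_m$. By (5), this minimum is zero, and then (6) gives $\langle v_m,e\rangle=-1$. Using (R₃) and (11), we obtain for $k\le j_m$ and large $m$
$$\|x^k-x^*\|\ge\langle x^k-x^*,e\rangle\ge r_m-\frac{\delta}{\|q\|}-2^{-j_m}\ge\frac{r_m}2 .$$
For $j_{m-1}<k\le j_m$, the right-hand side is at least $\psi_k$ by (3). This proves (a).

For the rest of the proof, assume (B₁) and (B₂). Weak convergence follows from Lemma 2. In particular, $\{x^k\}$ is bounded.

**Step 5** A descent inequality in $H_m$.

Since $g^k\to0$, we have $\nu^k\ne0$ for $k\ge j_m$. For these $k$, use (4) to write $y^k=\nu^k/\|\nu^k\|+\sum_lr_lv^k_l$, and put
$$v^k=v^k_m,\qquad \Delta_k=\Delta(v^k),\qquad Y^k=P_mv^k+e.$$
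For all $k$, put
$$X^k=\frac1rP_m\Big(x^k+\frac q{\|q\|}\Big)+e,$$
so that $X^{k+1}=X^k-r^{-1}\tau_kP_mg^k$. Because
$$\Big\|\frac{\nu^k}{\|\nu^k\|}+\frac q{\|q\|}\Big\|\le\frac{2\|g^k\|}{\|q\|},$$
we have
$$\|X^k-Y^k\|\le ch_k/r. \tag{12}$$

Let $j\ge j_m$ and $w=w^m_j(\omega)$. By (4), $\langle g^k,v^k-w\rangle\ge\Delta_k-\Delta(w)$. The $H_m$-component of $v^k-w$ is $Y^k-s_j$, and its $E$-component is $P_Ev^k-(1-a_j)\omega$. Hence (5) and Young's inequality give
$$\langle g^k,Y^k-s_j\rangle\ge\Delta_k-ca_j-h_k\big(\sqrt{c\Delta_k}+a_j\big)\ge\tfrac12\Delta_k-c(a_j+h_k^2).$$
Expanding the square and using (12), we conclude that for all $j,k\ge j_m$,
$$\|X^{k+1}-s_j\|^2\le\|X^k-s_j\|^2-\frac{\tau_k}r\Delta_k+\frac c{r^2}(a_j+h_k^2). \tag{13}$$

Sum (13) over $j_m\le k\le l$, let $j\to\infty$, and then let $l\to\infty$. Since $\|X^k\|\le c/r$, the result is
$$\sum_{k\ge j_m}(\Delta_k+h_k^2)\le c/r. \tag{14}$$

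**Step 6** The iterates come close to the beginning of the spiral.

For $j\ge j_m$, put $t_j=2^{j^2-j}$. Then
$$a_jt_j=2^{-j},\qquad a_{j-1}t_j=2^{j-1},\qquad t_j\ge4^j.$$
By (14), there is an integer $k_j\in[t_j,2t_j)$ with $\Delta_{k_j}+h_{k_j}^2\le c/(rt_j)$. The sequence $\{k_j\}$ is increasing, and $k_{j-1}/k_j\to0$. In view of (12),
$$\frac{\Delta_{k_j}}{a_{j-1}}+\|X^{k_j}-Y^{k_j}\|\le\frac{c\,2^{-j}}{r^2}. \tag{15}$$

By (R₃) and (10), $\langle\Pi g^k,\Pi y^k\rangle\ge-c\delta$. Lemma 2(i), with $P=\Pi$ and $z=0$, therefore gives
$$\|\Pi x^{k+1}\|^2\le\|\Pi x^k\|^2+c(\delta+h_k^2).$$
Put $\kappa=k_{j_m}$ and sum over $j_m\le k<\kappa$. From (11), (B₂) and $\delta\kappa\le2^{1-j_m}$, we get $\|\Pi x^\kappa\|^2\le c/j_m$. Together with (R₃), this yields
$$\|\Pi(X^\kappa-e)\|^2\le\frac c{r^2j_m}.$$
For the complementary component, (6) and (15) give
$$\|(P_m-\Pi)(X^\kappa-e)\|\le\|X^\kappa-Y^\kappa\|+\|(P_m-\Pi)v^\kappa\|\le\frac{c\,2^{-j_m}}{r^2}.$$
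Since $e=s_{j_m}$, we have proved
$$\|X^{k_{j_m}}-s_{j_m}\|^2\le\frac c{r^4j_m}. \tag{16}$$

**Step 7** The iterates follow the spiral forever.

At time $k_j$, we replace the comparison point $s_j$ by $s_{j+1}$. Both are unit vectors, so (7) and (15) give
$$\|X^{k_j}-s_{j+1}\|^2-\|X^{k_j}-s_j\|^2=2\langle X^{k_j},s_j-s_{j+1}\rangle\le\frac{10}{j^2}+\frac{c\,2^{-j}}{r^2}. \tag{17}$$
For $j>j_m$ and $k_{j-1}\le k\le k_j$, inequality (13) and the bound $a_jk_j\le2^{1-j}$ give
$$\|X^k-s_j\|^2\le\|X^{k_{j-1}}-s_j\|^2+\frac c{r^2}\Big(2^{-j}+\sum_{k_{j-1}\le i<k_j}h_i^2\Big). \tag{18}$$
Start from (16) and apply (17) and (18) alternately. By (B₂), the accumulated errors satisfy
$$\|X^k-s_j\|^2\le\frac c{r_m^4j_m}\qquad(j>j_m,\ k_{j-1}\le k\le k_j).$$
Since $j_m\ge32^m$ and $r_m^{-4}\le c\,16^m$, we may now fix $m$ so large that the right-hand side is at most $1/4$. Then
$$\langle X^k,s_j\rangle\ge\tfrac12\qquad(j>j_m,\ k_{j-1}\le k\le k_j). \tag{19}$$
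The unit vectors $s_j$ converge weakly to zero. Hence (19) shows that no subsequence of $\{X^k\}$ converges strongly. The same is true of $\{x^k\}$, since $X^k$ is a fixed continuous affine function of $x^k$.

Finally, let $k_{j-1}\le k\le k_j$ with $j$ large. For $k_{j-2}\le i\le k$, (19) gives
$$\langle X^i,s_j\rangle\ge\tfrac12-\|s_j-s_{j-1}\|=\tfrac12-o(1).$$
The indices $i<k_{j-2}$ form a vanishing fraction of $\{0,\dots,k\}$, and $\{X^i\}$ is bounded. So the Cesàro means satisfy (19) with $1/4$ in place of $1/2$ for large $j$. They too have no strongly convergent subsequence. □

*Remark 2* The exceptional set cannot be removed, for any bounded closed convex $C$. By Asplund's theorem and Šmulian's criterion (see [15]), there is a dense $G_\delta$ set of $q$ for which every minimizing sequence of $\langle q,\cdot\rangle$ on $C$ converges strongly. By Lemma 2, every sequence satisfying (B₁) and (B₂) converges strongly for these $q$. Thus, on our set, strong convergence is generic in the sense of category and null in the sense of measure.

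The set $N_u$ must depend on $u$, because one could start at a solution. Some restriction on the coefficients is also needed in (a), because $P_C(u-\lambda q)$ converges strongly to a solution as $\lambda\to\infty$.

## 4 Applications

Let $G\equiv q$ in (2). The definition of $T_k$ gives $z^k=y^k$. With $F(x)=x-u$ and $\mu=1$, the scheme becomes
$$y^k=P_C(x^k-\lambda_kq),\qquad x^{k+1}=\eta_kx^k+(1-\eta_k)y^k+\alpha_k(u-y^k). \tag{20}$$

**Corollary 1** *Let $C$ and $N_u$ be as in Theorem 1, and let $q\notin N_u$. Let $\{x^k\}$ be given by* (20) *with $x^0=u$, where $\{\lambda_k\}$ lies in a compact subinterval of $(0,\infty)$ and $0\le\eta_k\le\bar\eta<1$.*

(i) *If $\alpha_k=0$ for all $k$, then $\{x^k\}$ converges weakly to a solution, but neither $\{x^k\}$ nor the sequence of its Cesàro means has a strongly convergent subsequence.*

(ii) *If $\alpha_k\in(0,1)$, $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, $\eta_k\le1-\alpha_k$ and $\{\eta_k\}$ converges, then $\{x^k\}$ converges strongly to a solution $x^*$, and $\|x^k-x^*\|\ge\psi_k$ for all large $k$.*

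*Proof* In both cases the sequence is generated by $(u,q)$. In (ii), strong convergence is the special case $G\equiv q$, $F(x)=x-u$, $\mu=1$ of [2, Theorem 1]. The lower bound is Theorem 1(a).

For (i), we verify (B₁) and (B₂); this verification is valid for any $x^0$. Condition (B₁) holds with $g^k=(x^k-y^k)/\lambda_k$ and $\tau_k=(1-\eta_k)\lambda_k$. For a solution $x^*$, we have $\langle g^k,x^k-x^*\rangle\ge\lambda_k\|g^k\|^2$, so
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\tau_k^2\|g^k\|^2.$$
Thus $\sum_kh_k^2<\infty$, and $\sum_k\Gamma_k<\infty$ by Lemma 2.

Put $f_k=\langle q,x^k-x^*\rangle$. Since $|f_{k+1}|\le\bar\eta|f_k|+\Gamma_k$, the sequence $\{|f_k|\}$ is summable. Moreover, $\operatorname{dist}(x^k,C)\le\bar\eta^k\operatorname{dist}(x^0,C)$. As $\{\nu^k\}$ is bounded and $\nu^k\in N_C(y^k)$, it follows that
$$f_k-f_{k+1}=\tau_k\|g^k\|^2-(1-\eta_k)\langle\nu^k,x^k-y^k\rangle\ge\tau_k\|g^k\|^2-c\bar\eta^k.$$
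Hence $\sum_{i\ge k}h_i^2\le c(|f_k|+\bar\eta^k)$. These tails form a nonincreasing summable sequence, so they are $O(1/k)$. Theorem 1(b) now applies. □

A constant momentum term does not change the outcome.

**Corollary 2** *Let $C$ and $N_u$ be as in Theorem 1, and let $q\notin N_u$, $\lambda>0$ and $\beta\in[0,1)$. Put $y^{-2}=y^{-1}=u$ and*
$$y^k=P_C\big(y^{k-1}+\beta(y^{k-1}-y^{k-2})-\lambda q\big)\qquad(k\ge0).$$
*Then $\{y^k\}$ converges weakly to a solution and has no strongly convergent subsequence.*

*Proof* Put
$$p^k=y^k-y^{k-1},\qquad g^k=\frac{\beta p^{k-1}-p^k}{\lambda},\qquad x^k=y^{k-1}+\frac\beta{1-\beta}p^{k-1}.$$
The sequence $\{x^k\}$ is generated by $(u,q)$ and satisfies (B₁) with $\tau_k=\lambda/(1-\beta)$. Also, $h_k^2\le c(\|p^k\|^2+\|p^{k-1}\|^2)$.

For $k\ge1$, we have $y^{k-1}\in C$, so $\Gamma_k-\Gamma_{k-1}\le\langle g^k,p^k\rangle$. Therefore $W_k=\lambda\Gamma_k+\frac\beta2\|p^k\|^2$ satisfies
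$$0\le W_k\le W_{k-1}-(1-\beta)\|p^k\|^2.$$
It follows that $\sum_k\|p^k\|^2<\infty$, and then Lemma 2 gives $\sum_kW_k<\infty$. The tails $\sum_{i>k}\|p^i\|^2\le W_k/(1-\beta)$ are nonincreasing and summable, which proves (B₂). Since $x^k-y^k\to0$, the conclusion follows from Theorem 1(b). □

For momentum parameters tending to one, as in Nesterov's method, Theorem 1(a) still applies. We do not claim part (b) for that case.

## 5 Illustrations

The failure of strong convergence cannot be seen in finite dimensions, so our examples are analytic. In both, $C$ is the set of Construction 1 and $u\in H$ is an arbitrary starting point.

*Example 1 (Gradient descent)* The function $f=\frac12\operatorname{dist}(\cdot,C)^2$ is convex and has the $1$-Lipschitz gradient $I-P_C$. It grows quadratically at infinity, so $f+\langle q,\cdot\rangle$ has a minimizer for every $q$. Consider
$$z^0=u,\qquad z^{k+1}=z^k-\gamma_k(\nabla f(z^k)+q),\qquad 0<\inf_k\gamma_k\le\sup_k\gamma_k\le1.$$
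The shifted sequence $x^k=z^k+q$ is generated by $(u,q)$. It satisfies (20) with $\lambda_k=1$, $\eta_k=1-\gamma_k$ and $\alpha_k=0$. The proof of Corollary 1 gives (B₁) and (B₂), so Theorem 1(b) applies. Thus, for this one smooth convex function, gradient descent from $u$ has no strongly convergent subsequence under almost every linear perturbation.

*Example 2 (Alternating projections)* Let $q$ lie outside the Gaussian null set $N_u\cup(-N_u)$, and let $L=\{x:\langle q,x\rangle=t\}$ be any hyperplane with normal $q$ that misses $C$. Changing the signs of $q$ and $t$ if necessary, assume that $t<0$. Then
$$P_L(x)=x-\lambda(x)q,\qquad\lambda(x)=\frac{\langle q,x\rangle-t}{\|q\|^2},$$
and $\lambda(C)$ is a compact subinterval of $(0,\infty)$. The iteration $x^0=u$, $x^{k+1}=P_CP_L(x^k)$ is generated by $(u,q)$. From $k=1$ on, it has the form (20) with $\alpha_k=\eta_k=0$. It therefore converges weakly to a point of $C$ nearest to $L$ and has no strongly convergent subsequence. This holds for almost every normal $q$ and for all hyperplanes with that normal which miss $C$.

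## References

1. Anagnostides, I., Sandholm, T.: Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636 (2024)
2. Anh, T.V.: A strongly convergent subgradient extragradient-Halpern method for solving a class of bilevel pseudomonotone variational inequalities. Vietnam J. Math. **45**, 317–332 (2017)
3. Baillon, J.-B.: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. **28**, 369–376 (1978)
4. Bauschke, H.H., Matoušková, E., Reich, S.: Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. **56**, 715–738 (2004)
5. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
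6. Csörnyei, M.: Aronszajn null and Gaussian null sets coincide. Israel J. Math. **111**, 191–201 (1999)
7. Genel, A., Lindenstrauss, J.: An example concerning fixed points. Israel J. Math. **22**, 81–86 (1975)
8. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
9. Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. **73**, 957–961 (1967)
10. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
11. Kraikaew, R., Saejung, S.: Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces. J. Optim. Theory Appl. **163**, 399–412 (2014)
12. Matoušek, J., Matoušková, E.: A highly non-smooth norm on Hilbert space. Israel J. Math. **112**, 1–27 (1999)
13. Matoušková, E., Reich, S.: The Hundal example revisited. J. Nonlinear Convex Anal. **4**, 411–427 (2003)
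14. Phelps, R.R.: Gaussian null sets and differentiability of Lipschitz map on Banach spaces. Pacific J. Math. **77**, 523–531 (1978)
15. Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Lecture Notes in Mathematics, vol. 1364. Springer, Berlin (1993)
16. Preiss, D., Tišer, J.: Two unexpected examples concerning differentiability of Lipschitz functions on Banach spaces. In: Geometric Aspects of Functional Analysis. Oper. Theory Adv. Appl., vol. 77, pp. 219–238. Birkhäuser, Basel (1995)
17. Xiong, Z.: High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728 (2025)
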